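# A sharp comparison of the noisy and the noiseless Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the Lasso with its noiseless version, for Gaussian noise and arbitrary fixed design, coefficients and tuning parameter. The root mean squared distance between the two fits lies between $N$ and $N+\theta B$. Here $B^2$ is the noiseless prediction error, $N^2$ is the risk of the Lasso on pure noise, and $\theta^2$ is a maximal sparse eigenvalue times the ratio of the noise variance to the squared tuning parameter. The constants cannot be improved. We then show that the prediction risk equals $B^2+N^2$ up to a factor $(1+3\theta)^2$, at every coefficient vector. For $\theta\to0$ this gives the exact first order risk and a necessary and sufficient condition for the noiseless error to dominate. No sparsity, betamin or compatibility condition is used, and the penalty need not overrule the noise.

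## 1 Introduction

Fix a design $X\in\mathbb R^{n\times p}$, a vector $\beta^0\in\mathbb R^p$ and a tuning parameter $\lambda>0$. The data are $Y=X\beta^0+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. The noisy and the noiseless Lasso are
$$\hat\beta\in\arg\min_\beta\big\{\|Y-X\beta\|_2^2+2\lambda\|\beta\|_1\big\},\qquad 
\beta^*\in\arg\min_\beta\big\{\|X(\beta-\beta^0)\|_2^2+2\lambda\|\beta\|_1\big\}.$$
We study the relation between
$$B:=\|X(\beta^*-\beta^0)\|_2,\qquad D^2:=\mathbb E\|X(\hat\beta-\beta^*)\|_2^2,\qquad R^2:=\mathbb E\|X(\hat\beta-\beta^0)\|_2^2 .$$

Our starting point is Theorem 2.1 of van de Geer (2017), stated there with $\sigma^2=1/n$. Suppose that the columns of $X$ have length at most one, and that $\eta\lambda>\lambda_0:=\sigma\sqrt{2\log(2p/\alpha)}$ for some $\eta,\alpha\in(0,1)$. The theorem says that with probability at least $1-\alpha-\alpha_1$,
$$\|X(\hat\beta-\beta^*)\|_2\le\frac{\sigma\Lambda_{\max}^{1/2}(X^TX)}{(1-\eta)\lambda}\,B+\sigma\sqrt{2\log(1/\alpha_1)}.\tag{1}$$
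It is used to transfer exact expressions for $B$, in terms of compatibility constants, to the noisy problem.

The bound (1) deteriorates as $\lambda\downarrow\lambda_0$ and is not available below $\lambda_0$. It is also one-sided. Moreover, its eigenvalue is at least $p/n$ when the columns have length one.

We replace (1) by a two-sided bound that holds for all $\lambda$, has optimal constants, and involves only submatrices with at most $n$ columns (Theorem 2.1). The effect of the noise is captured by one number not depending on $\beta^0$, the *null risk*
$$N^2=N^2(\lambda):=\text{the value of }R^2\text{ when }\beta^0=0 .$$
Theorem 2.2 shows that $R^2=(1+o(1))(B^2+N^2)$, uniformly in $\beta^0$, as soon as the eigenvalue is of small order $\lambda^2/\sigma^2$.

The closest later work is the following. In van de Geer (2018) the bound (1) is refined and extended to Gaussian random design, still with $\lambda$ above a union bound for the noise. Bellec (2018) introduces the noise barrier, whose second moment is $N^2$, and proves that it is a lower bound for the prediction error. He obtains a separate lower bound from the bias, for sufficiently large signals. Our result says that the noiseless error and the null risk add up, at every signal, and that nothing else contributes to first order.

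For Gaussian random design, exact limits with $p$ proportional to $n$ go back to Bayati and Montanari (2012). Lecué and Shang (2026) treat Gaussian design with diagonal covariance and general signals. They determine the out-of-sample error up to constants, and their rate also contains bias terms and a pure noise term. The results below concern the in-sample error and hold for each given matrix $X$.

One of our tools, Lemma 6.2, is a version of the Gaussian correlation inequality for expected squared distances in [CM] (Theorem 3 and Corollary 4 there), and we do not claim it as new. As our sets need not be centered, we include a direct proof. It links a nonlinear equation to the heat equation by a Legendre transform, a device familiar from Bass martingales (Backhoff-Veraguas et al. (2020), Backhoff et al. (2024)).

### 1.1 Notation

The columns of $X$ are $X_1,\dots,X_p$, and $X_S$ is the matrix with the columns in $S$. For $z\in\mathbb R^p$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere, and $z_{-S}:=z-z_S$. For an integer $k\ge1$ put
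$$\|z\|_{(k)}:=\max_{|S|\le k}\|z_S\|_2,\qquad \Lambda(k):=\max_{|S|\le k}\Lambda_{\max}(X_S^TX_S),\qquad \theta_k:=\frac{\sigma\sqrt{\Lambda(k)}}{\lambda},\qquad\theta:=\theta_n .$$
Thus $\theta\le\theta_p$, and the factor in front of $B$ in (1) is $\theta_p/(1-\eta)$. By definition,
$$\sigma\|X^Tu/\lambda\|_{(k)}\le\theta_k\|u\|_2,\qquad u\in\mathbb R^n.\tag{2}$$

The KKT conditions read
$$X^T(Y-X\hat\beta)=\lambda\hat z,\qquad X^TX(\beta^0-\beta^*)=\lambda z^*,\tag{3}$$
where $\hat z,z^*\in[-1,1]^p$, $\hat\beta^T\hat z=\|\hat\beta\|_1$ and $\beta^{*T}z^*=\|\beta^*\|_1$. The fits $X\hat\beta$ and $X\beta^*$ are unique. If a minimizer is not unique we take the one of least Euclidean norm.

Let $S_0$ be the support of $\beta^0$ and $s_0:=|S_0|$. With the compatibility constant
$$\hat\phi^2(S):=\min\{|S|\|X\beta\|_2^2:\ \|\beta_S\|_1=1,\ \|\beta_{-S}\|_1\le1\},$$
one has $B^2\le\lambda^2s_0/\hat\phi^2(S_0)$ (van de Geer (2017), Lemma 3.1). We use this only for illustration.

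### 1.2 Organization of the paper

The two main theorems are in Section 2. In Section 3 the eigenvalue is restricted to much smaller submatrices. Section 4 gives the exact worst case for normalized columns and recovers (1). Section 5 shows by examples which features of the bounds cannot be improved. All proofs are in Section 6.

## 2 The noisy case with arbitrary tuning parameter

**Theorem 2.1** *For all $X$, $\beta^0$ and $\lambda>0$,*
$$N\le D\le N+\sigma\|z^*\|_{(n)}\le N+\theta B .$$

Combined with the triangle inequality, this determines $R$ when $\theta$ is small and one of $B$ and $N$ dominates the other. The next theorem also covers the case where they are of the same order. Its lower bound is non-trivial for all values of $\theta$, whereas (1) yields a lower bound only for $\theta_p<1-\eta$.

**Theorem 2.2** *For all $X$, $\beta^0$ and $\lambda>0$,*
$$\frac{\sqrt{B^2+N^2}}{1+3\theta}\le R\le(1+3\theta)\sqrt{B^2+N^2}.$$

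Bounds in probability follow by Gaussian concentration, as in Bellec and Tsybakov (2017).

**Corollary 2.1** *Let $0<\alpha<1$. With probability at least $1-\alpha$,*
$$\|X(\hat\beta-\beta^*)\|_2\le D+\sigma\sqrt{2\log(1/\alpha)}\le\theta B+N+\sigma\sqrt{2\log(1/\alpha)} .$$
*With probability at least $1-2\alpha$,*
$$\big|\,\|X(\hat\beta-\beta^0)\|_2-R\,\big|\le\sigma\big(1+\sqrt{2\log(1/\alpha)}\big).$$

**Asymptotics** Suppose $\theta\to0$. For $\sigma^2=1/n$ this means $\Lambda(n)=o(n\lambda^2)$. Then, uniformly in $\beta^0\in\mathbb R^p$,
$$R^2=(1+o(1))(B^2+N^2).\tag{4}$$
The three statements $D=o(B)$, $R/B\to1$ and $N=o(B)$ are then equivalent. If $(B+N)/\sigma\to\infty$, the prediction error itself is $(1+o_{\mathbb P}(1))(B^2+N^2)$.

**Remark 2.1** Every exact expression for $B$ now gives a two-sided bound for the noisy risk. For instance, in Lemma 7.2 of van de Geer (2017) one has $p=s_0$, $\Lambda(p)<2$ and $B^2=\lambda^2s_0/\hat\phi^2(S_0)\ge\lambda^2s_0$. Since $N^2\le\sigma^2p$, it follows that
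$$R^2=(1+o(1))\,\lambda^2s_0/\hat\phi^2(S_0)$$
whenever $\lambda/\sigma\to\infty$, however slowly.

## 3 Results for $p$ much larger than $n$

When $B$ is not too large, it suffices to control submatrices with far fewer than $n$ columns.

**Theorem 3.1** *Let $1\le k\le p$, and put*
$$\delta:=\sqrt{\frac{\Lambda(k)}{k}}\,\frac B\lambda,\qquad\gamma:=\max\{\theta_k,\ \delta\log(3p)\}.$$

*(a) If $\delta<1$, then $D\le N((1-\delta)\lambda)+\theta_kB$.*

*(b) If $\gamma\le1/10$, then $D\le N+10\gamma(B+N)$ and*
$$\big|R-\sqrt{B^2+N^2}\big|\le8\sqrt\gamma\,\sqrt{B^2+N^2}.$$

**Asymptotics** Let $\sigma^2=1/n$ and $\log p\le n\le p$. Let $X$ be independent of $\epsilon$, with i.i.d. $\mathcal N(0,\Sigma_0/n)$ rows and $\Lambda_{\max}(\Sigma_0)=\mathcal O(1)$. Risks are taken conditionally on $X$. The bound for the norm of a Gaussian matrix (Davidson and Szarek (2001), Theorem II.13) and a union bound give
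$$\Lambda(k)=\mathcal O_{\mathbb P}\big(1+k\log(ep/k)/n\big).$$
By Theorem 2.2, $R^2$ is therefore of exact order $B^2+N^2$ as soon as $n\lambda^2\ge\log(ep/n)$, with no assumption on $\beta^0$.

Taking $k=\lceil n/\log p\rceil$ in part (b), we obtain (4) in probability when $\sqrt n\lambda\to\infty$ and $s_0/\hat\phi^2(S_0)=o_{\mathbb P}(n/\log^3p)$. In part (a), the weaker condition $s_0/\hat\phi^2(S_0)=o_{\mathbb P}(n/\log p)$ already gives $\delta=o_{\mathbb P}(1)$.

## 4 An explicit bound for normalized design

The null risk can be simulated from $X$, $\lambda$ and $\sigma$. For normalized columns there is also an explicit bound. Let $Z\sim\mathcal N(0,1)$ and
$$\tau:=\lambda/\sigma,\qquad r:=\mathbb E(|Z|-\tau)_+^2\le2\tau^{-3}e^{-\tau^2/2}.\tag{5}$$

**Theorem 4.1** *Suppose $\|X_j\|_2\le1$ for all $j$. Then for all $\beta^0$ and $\lambda>0$,*
$$D^2\le(1-r)\,\theta_p^2B^2+\sigma^2pr .$$
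*In particular $N^2\le\sigma^2pr$, which is the null risk for orthonormal design.*

**Corollary 4.1** *The bound (1) follows from Theorem 4.1. If its first term is at least $\sigma$, it holds with probability at least $1-\alpha_1$.*

**Asymptotics** Suppose $\theta\to0$ and $B^2\ge c\lambda^2s$, where $c>0$ is fixed and $p/s\to\infty$. By (5), the noiseless error dominates as soon as
$$\lambda^2/\sigma^2-2\log(p/s)+5\log\log(p/s)\to\infty .$$
This may be compared with the critical tuning parameter in Section 4 of Bellec (2018). No restricted eigenvalue condition is needed here.

## 5 Two examples

**Lemma 5.1** *Let $n=p\ge k\ge2$ and $1\le\Lambda<k$. Let $X^TX$ have unit diagonal, off-diagonal entries $(\Lambda-1)/(k-1)$ in its leading $k\times k$ block, and zeros elsewhere. Let $\beta_j^0=t>\lambda/\Lambda$ for $j\le k$ and $\beta_j^0=0$ for $j>k$. Then $\Lambda(p)=\Lambda$ and $\theta^2B^2=\sigma^2k$. As $t\to\infty$,*
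$$D^2\to(1-r)\theta^2B^2+\sigma^2pr,\qquad R^2-D^2\to B^2 .$$

So Theorem 4.1 is attained in the limit, for every $\lambda$ and all these values of $\Lambda$, $k$ and $p$.

Now take $k=p$, fix $\theta>0$, and let $\tau\to\infty$ with $\Lambda=\theta^2\tau^2<p$. The limiting values in the lemma are $D=\theta B$ and $R^2=(1+\theta^2)B^2$, while $N^2\le r\theta^2B^2=o(B^2)$. This has three consequences.

- The constant one in front of $\theta B$ in Theorem 2.1 is optimal. The constants in front of $N$ are optimal too, because $D=N$ at $\beta^0=0$.
- For (4), the condition $\theta\to0$ cannot be weakened to $\theta=\mathcal O(1)$.
- The upper factor in Theorem 2.2 has to grow linearly in $\theta$.

The next lemma shows that for small $\theta$ the relative error in Theorem 2.2 has the right order, and that noise can lower the risk. We make no claim that the lower factor is optimal for large $\theta$.

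**Lemma 5.2** *Let $n=p=1$, $X=1$ and $\beta^0=\lambda$. As $\theta=\sigma/\lambda\to0$,*
$$R=\big(1-\theta/\sqrt{2\pi}+\mathcal O(\theta^2)\big)\sqrt{B^2+N^2}.$$

## 6 Proofs

### 6.1 Auxiliary lemmas on convex sets

Let $K\subset\mathbb R^n$ be closed and convex with $0\in K$. Write $\Pi_K$ for the projection on $K$ and $d(\cdot,K)$ for the distance to $K$. A square integrable function $V=V(\epsilon)$ is called *admissible* for $K$ if $V\in K$ almost surely and $\mathbb EV=0$. Define
$$\mathcal V(K):=\min\{\mathbb E\|\epsilon-V\|_2^2:\ V\text{ admissible for }K\}.$$
The minimum is attained, since the admissible $V$ form a non-empty closed convex subset of $L^2$. Enlarging $K$ does not increase $\mathcal V(K)$. For a linear subspace $L$ we have $\mathcal V(L^\perp)=\sigma^2\dim L$.

**Lemma 6.1** *We have $\mathcal V(K)=\sup_{y\in\mathbb R^n}\{\mathbb E\,d^2(y+\epsilon,K)-\|y\|_2^2\}$.*

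**Proof of Lemma 6.1.** Call the supremum $s$. For admissible $V$,
$$\mathbb E\,d^2(y+\epsilon,K)\le\mathbb E\|y+\epsilon-V\|_2^2=\|y\|_2^2+\mathbb E\|\epsilon-V\|_2^2,$$
so $s\le\mathcal V(K)$.

For $c>0$, let $V_c$ minimize $\mathbb E\|\epsilon-V\|_2^2+c\|\mathbb EV\|_2^2$ over the $K$-valued $V\in L^2$, and put $y:=-c\,\mathbb EV_c$. The first order condition is $\mathbb E(y+\epsilon-V_c)^T(V-V_c)\le0$ for all such $V$. This means that $V_c=\Pi_K(y+\epsilon)$. Hence
$$s\ge\mathbb E\|y+\epsilon-V_c\|_2^2-\|y\|_2^2=\mathbb E\|\epsilon-V_c\|_2^2+2c\|\mathbb EV_c\|_2^2 .$$
Thus $V_c$ has a weak limit point $V$ as $c\to\infty$, with $\mathbb EV=0$ and $\mathbb E\|\epsilon-V\|_2^2\le s$. It is $K$-valued because closed convex subsets of $L^2$ are weakly closed. $\square$

**Lemma 6.2** (compare [CM]) *For closed convex sets $K_1,K_2$ containing $0$,*
$$\mathcal V(K_1\cap K_2)\le\mathcal V(K_1)+\mathcal V(K_2).$$

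**Proof of Lemma 6.2.** Fix $0<a<1$ and let $\xi\sim\mathcal N(0,I_n)$. For $t>0$ and $i=1,2$ define
$$G_i(t,y):=a\,\mathbb E\,d^2(y+\sqrt t\,\xi,K_i),\qquad h_i(t,u):=\max_y\{G_i(t,y)-\|y-u\|_2^2\}.$$
The function $G_i$ is smooth and satisfies $\partial_tG_i=\frac12\Delta G_i$. Both $d^2(\cdot,K_i)$ and $\|\cdot\|_2^2-d^2(\cdot,K_i)$ are convex, so $0\preceq\frac12\nabla^2G_i\preceq aI$.

The maximizer $y_i=y_i(t,u)$ is therefore the unique solution of $y-\frac12\nabla G_i(t,y)=u$. It is smooth by the implicit function theorem. Put $Q_i:=\frac12\nabla^2G_i(t,y_i)$. Differentiation gives $\nabla h_i=2(y_i-u)$ and
$$H_i:=\tfrac12\nabla^2h_i=(I-Q_i)^{-1}-I\succeq0,\qquad\partial_th_i=\operatorname{tr}Q_i=\operatorname{tr}\big[H_i(I+H_i)^{-1}\big].$$

Next define
$$U(t,y):=\min_u\{\|y-u\|_2^2+h_1(t,u)+h_2(t,u)\}.$$
The minimizer $u$ solves $u+\frac12\nabla(h_1+h_2)(t,u)=y$ and is again smooth, and $\nabla U=2(y-u)$. With $H:=H_1+H_2$ evaluated at this point, $\frac12\nabla^2U=H(I+H)^{-1}$. Since $(I+H)^{-1}\preceq(I+H_i)^{-1}$,
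$$\tfrac12\Delta U=\sum_{i=1}^2\operatorname{tr}\big[H_i(I+H)^{-1}\big]\le\sum_{i=1}^2\operatorname{tr}\big[H_i(I+H_i)^{-1}\big]=\partial_tU .$$

Both $\partial_tU$ and $\nabla^2U$ are bounded, so we may differentiate $t\mapsto\mathbb EU(t,y+\sqrt{\sigma^2-t}\,\xi)$ under the expectation. By Gaussian integration by parts the derivative is $\mathbb E(\partial_tU-\frac12\Delta U)\ge0$. Choosing $u=0$ in the definition of $U$ and using Lemma 6.1, we find for $0<t<\sigma^2$
$$\mathbb EU(t,y+\sqrt{\sigma^2-t}\,\xi)\le U(\sigma^2,y)\le\|y\|_2^2+\mathcal V(K_1)+\mathcal V(K_2).\tag{6}$$

By Jensen's inequality $G_i(t,y)\ge a\,d^2(y,K_i)$. Inserting $y=u+\frac a{1-a}(u-\Pi_{K_i}u)$ in the definition of $h_i$ gives $h_i(t,u)\ge\frac a{1-a}d^2(u,K_i)$. Hence
$$U(t,y)\ge F_a(y):=\min_u\Big\{\|y-u\|_2^2+\frac a{1-a}\sum_{i=1}^2d^2(u,K_i)\Big\}.$$
The function $F_a$ is continuous and non-negative. Letting $t\downarrow0$, Fatou's lemma shows that $\mathbb EF_a(y+\epsilon)$ is at most the right-hand side of (6).

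As $a\uparrow1$, $F_a$ increases to $d^2(\cdot,K_1\cap K_2)$, because the minimizers stay bounded and their limit points lie in $K_1\cap K_2$. Monotone convergence and Lemma 6.1 complete the proof. $\square$

For $z\in[-1,1]^p$ and $\zeta\in[0,1]^p$, define
$$K(z,\zeta):=\big\{u:\ -(1-\zeta_j)(1+z_j)\le X_j^Tu/\lambda\le(1-\zeta_j)(1-z_j)\ \text{ for all }j\big\},$$
$$K(z):=K(z,0)=\{u:\|\lambda z+X^Tu\|_\infty\le\lambda\},\qquad W(z):=\sqrt{\mathcal V(K(z))}.$$
The next lemma bounds the cost of contracting each constraint by its own factor.

**Lemma 6.3** *We have $\sqrt{\mathcal V(K(z,\zeta))}\le W(z)+\sigma\|\zeta\|_{(n)}$.*

**Proof of Lemma 6.3.** Order the variables so that $\zeta_1\ge\dots\ge\zeta_p$, and put $\zeta_0:=1$ and $\zeta_{p+1}:=0$. The weights $w_k:=\zeta_k-\zeta_{k+1}$, $0\le k\le p$, are non-negative and sum to one. Let $P_k$ be the projection on $L_k:=\operatorname{span}(X_1,\dots,X_k)$, with $L_0=\{0\}$.

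Let $V_k$ attain $\mathcal V(K(z)\cap L_k^\perp)$. By orthogonality and Lemma 6.2,
$$\sigma^2\dim L_k+\mathbb E\|(I-P_k)\epsilon-V_k\|_2^2=\mathbb E\|\epsilon-V_k\|_2^2\le W^2(z)+\sigma^2\dim L_k .$$
So $(I-P_k)\epsilon-V_k$ has $L^2$-norm at most $W(z)$.

Put $V:=\sum_kw_kV_k$. We have $X_j^TV_k=0$ for $k\ge j$, and $\sum_{k<j}w_k=1-\zeta_j$. Therefore $V$ is admissible for $K(z,\zeta)$. Summation by parts gives
$$\epsilon-V=\sum_{k=0}^pw_k\big((I-P_k)\epsilon-V_k\big)+\sum_{j=1}^p\zeta_j(P_j-P_{j-1})\epsilon .$$
The first sum has $L^2$-norm at most $W(z)$. The $P_j-P_{j-1}$ are mutually orthogonal projections of rank at most one, and at most $n$ of them are non-zero. The second sum thus has $L^2$-norm at most $\sigma\|\zeta\|_{(n)}$. $\square$

### 6.2 Proofs for Section 2

By (3), the residual $Y-X\hat\beta$ lies in $K(0)$, and for all $u\in K(0)$
$$(X\hat\beta)^Tu\le\lambda\|\hat\beta\|_1=(X\hat\beta)^T(Y-X\hat\beta).$$
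This is the well-known fact that $X\hat\beta=Y-\Pi_{K(0)}Y$. In particular, $X\hat\beta$ is a 1-Lipschitz function of $\epsilon$, and $N^2=\mathbb E\,d^2(\epsilon,K(0))$. By symmetry $\Pi_{K(0)}\epsilon$ has mean zero, so $N=W(0)$.

**Lemma 6.4** *For $z\in[-1,1]^p$ and $0\le\delta<1$, with operations on $z$ taken entrywise,*
$$N\le W(z)\le N((1-\delta)\lambda)+\frac{\sigma}{1-\delta}\big\|(|z|-\delta)_+\big\|_{(n)} .$$
*In particular $W(z)\le N+\sigma\|z\|_{(n)}$.*

**Proof of Lemma 6.4.** Let $V$ attain $\mathcal V(K(z))$. Then $\tilde V:=(V(\epsilon)-V(-\epsilon))/2$ lies in $K(0)$, and
$$\epsilon-\tilde V=\tfrac12\big(\epsilon-V(\epsilon)\big)-\tfrac12\big(-\epsilon-V(-\epsilon)\big)$$
has $L^2$-norm at most $W(z)$. This gives the lower bound.

For the upper bound, apply Lemma 6.3 with $(1-\delta)\lambda$ in place of $\lambda$, with $0$ in place of $z$, and with $\zeta:=(|z|-\delta)_+/(1-\delta)$. The contracted set is
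$$\{u:\ |X_j^Tu|\le\lambda(1-\max\{\delta,|z_j|\})\ \text{ for all }j\},$$
which is contained in $K(z)$. $\square$

Since $2\lambda\|\hat\beta\|_1\le\|Y\|_2^2$, the vector $\hat\beta$ is integrable. Put $\bar\beta:=\mathbb E\hat\beta$, $\bar z:=\mathbb E\hat z$ and
$$v^2:=\mathbb E\|X(\hat\beta-\bar\beta)\|_2^2,\qquad m:=\|X(\bar\beta-\beta^*)\|_2,\qquad\bar B:=\|X(\bar\beta-\beta^0)\|_2 .$$
Then $D^2=m^2+v^2$ and $R^2=\bar B^2+v^2$. From (3),
$$\lambda\bar z=X^TX(\beta^0-\bar\beta),\qquad\lambda(z^*-\bar z)=X^TX(\bar\beta-\beta^*).\tag{7}$$
Write $A:=\sqrt{B^2+N^2}$. Since $|\bar B-B|\le m$, the triangle inequality in $\mathbb R^2$ gives
$$(R-A)^2\le m^2+(v-N)^2.\tag{8}$$

**Lemma 6.5** *We have $v=W(\bar z)$. Moreover, for all $z\in[-1,1]^p$,*
$$D^2\le v\,W(z)+\lambda\bar\beta^T(z^*-z).$$
*In particular $D^2\le vW(z^*)$ and $D\le W(z^*)$.*

**Proof of Lemma 6.5.** The vector $\hat V:=\epsilon-X(\hat\beta-\bar\beta)$ has mean zero, and $\lambda\bar z+X^T\hat V=\lambda\hat z$ by (3) and (7). So $\hat V$ is admissible for $K(\bar z)$, which gives $W(\bar z)\le v$.

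Let $V$ attain $\mathcal V(K(z))$. Then
$$\hat\beta^T(\lambda z+X^TV)\le\lambda\|\hat\beta\|_1=\hat\beta^T(\lambda\bar z+X^T\hat V).$$
Take expectations. As $\hat V-V$ has mean zero, we may center $X\hat\beta$, and obtain
$$\lambda\bar\beta^T(z-\bar z)\le\mathbb E\big[(X(\hat\beta-\bar\beta))^T(\epsilon-V)\big]-v^2\le vW(z)-v^2.\tag{9}$$
The choice $z=\bar z$ shows that $v\le W(\bar z)$.

By (7),
$$\lambda\bar\beta^T(z^*-\bar z)=m^2+\lambda\big(\|\beta^*\|_1-\beta^{*T}\bar z\big)\ge m^2 .$$
Adding $\lambda\bar\beta^T(z^*-z)$ to both sides of (9) now gives the inequality for $D^2$. The last statements follow from $z=z^*$ and $v\le D$. $\square$

**Proof of Theorem 2.1.** By Lemmas 6.4 and 6.5,
$$N\le W(\bar z)=v\le D\le W(z^*)\le N+\sigma\|z^*\|_{(n)} .$$
By (2) and (3), $\sigma\|z^*\|_{(n)}\le\theta B$. $\square$

**Proof of Theorem 2.2.** We bound the two terms in (8). Put $b:=\min\{B,\bar B\}$. We have just seen that $N\le v\le N+\theta B$. Also $v=W(\bar z)\le N+\theta\bar B$, by Lemma 6.4, (2) and (7). Hence
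$$0\le v-N\le\theta b.\tag{10}$$

To bound $m$ we compare $K(z^*)$ with $K(\bar z)$. Let
$$J:=\{j:\ |z_j^*|>\tfrac12,\ |\bar z_j|>\tfrac12\},\qquad L:=\operatorname{span}\{X_j:j\in J\},\qquad\zeta_j:=\min\{1,\,2|z_j^*-\bar z_j|\}.$$
Since $\dim L\le\min\{|J|,n\}$, both $\|z^*\|_{(n)}^2$ and $\|\bar z\|_{(n)}^2$ are at least $(\dim L)/4$. By (2), (3) and (7),
$$\sigma^2\dim L\le4\theta^2b^2,\qquad\sigma\|\zeta\|_{(n)}\le2\theta m .$$

We claim that $K(\bar z,\zeta)\cap L^\perp\subset K(z^*)$. For $j\in J$ the $j$-th constraint of $K(z^*)$ holds on $L^\perp$, because there $X_j^Tu=0$. For $j\notin J$, fix a sign and put $a:=1\pm\bar z_j$ and $a':=1\pm z_j^*$. We need $(1-\zeta_j)a\le a'$. This is clear if $a\le a'$ or $\zeta_j=1$. Otherwise $\zeta_j=2(a-a')$, and $a=\max\{a,a'\}\ge1/2$ because $j\notin J$. Then $\zeta_ja\ge a-a'$, which proves the claim.

Lemmas 6.2 and 6.3, together with $W(\bar z)=v$, now give
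$$W^2(z^*)\le(v+2\theta m)^2+4\theta^2b^2 .$$
By Lemma 6.5,
$$m^2+v^2\le v\sqrt{(v+2\theta m)^2+4\theta^2b^2}\le v(v+2\theta m)+2\theta^2b^2,$$
where the last inequality is checked by squaring. Using $2\theta mv\le m^2/2+2\theta^2v^2$, we arrive at $m^2\le4\theta^2(v^2+b^2)$. With (8) and (10) this yields
$$|R-A|\le\sqrt5\,\theta\sqrt{v^2+b^2}.\tag{11}$$

Since $v^2+b^2\le R^2$, we get $A\le(1+\sqrt5\,\theta)R$, which implies the lower bound.

By (10) we also have $\sqrt{v^2+b^2}\le(1+\theta)A$. For $\theta\le1/4$ the upper bound thus follows from (11), as $5\sqrt5/4<3$. For $\theta>1/4$, Theorem 2.1 gives
$$R\le B+D\le(\sqrt2+\theta)A\le(1+3\theta)A .\qquad\square$$

**Proof of Corollary 2.1.** Let $f$ be a 1-Lipschitz function of $\epsilon$. Then $\operatorname{var}(f)\le\sigma^2$, and each of the events $\pm(f-\mathbb Ef)>\sigma\sqrt{2\log(1/\alpha)}$ has probability at most $\alpha$ (Boucheron et al. (2013), Theorems 3.20 and 5.6). Apply this to $f=\|X(\hat\beta-\beta^*)\|_2$, for which $\mathbb Ef\le D$, and to $f=\|X(\hat\beta-\beta^0)\|_2$, for which $R-\sigma\le\mathbb Ef\le R$. $\square$

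### 6.3 Proof of the theorem in Section 3

Write $\mathrm{df}:=\mathbb E[\epsilon^TX\hat\beta]/\sigma^2$ and $\ell:=\log(3p)$.

**Lemma 6.6** *We have $\sigma^2\,\mathrm{df}\le2\sigma v+4\ell v^2$.*

**Proof of Lemma 6.6.** Let $\mathcal E:=\{j:|\hat z_j|=1\}$. Theorem 1 of Tibshirani and Taylor (2012) states that $\mathrm{df}=\mathbb E\operatorname{rank}(X_{\mathcal E})$, for every $X$ and $\lambda$. Choose by a fixed rule a set $\hat T\subset\mathcal E$ indexing a basis of the column space of $X_{\mathcal E}$. Then $\mathbb E|\hat T|=\mathrm{df}$, and $X\hat\beta$ lies in this column space.

For $T\subset\{1,\dots,p\}$ let $P_T$ be the projection on the span of $X\bar\beta$ and $\{X_j\}_{j\in T}$. By the Cauchy–Schwarz inequality,
$$\sigma^2\,\mathrm{df}=\mathbb E\big[\epsilon^TX(\hat\beta-\bar\beta)\big]\le v\big(\mathbb E\|P_{\hat T}\epsilon\|_2^2\big)^{1/2}.$$
For fixed $T$ we have $\mathbb E\exp(\|P_T\epsilon\|_2^2/(4\sigma^2))\le2^{(|T|+1)/2}$. Jensen's inequality therefore gives
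$$\mathbb E\Big[\frac{\|P_{\hat T}\epsilon\|_2^2}{4\sigma^2}-\ell|\hat T|\Big]\le\log\sum_T2^{(|T|+1)/2}(3p)^{-|T|}\le\frac{\log2}2+\frac{\sqrt2}3<1 .$$
Thus $\sigma^2\,\mathrm{df}^2\le4v^2(1+\ell\,\mathrm{df})$. Solving this quadratic inequality gives the result. $\square$

**Proof of Theorem 3.1.** Let $S$ index the $k$ largest values of $|z_j^*|$. By (2) and (3), $\sigma\|z_S^*\|_2\le\theta_kB=\sigma\delta\sqrt k$. Hence $|z_j^*|\le\delta$ for $j\notin S$.

(a) The vector $(|z^*|-\delta)_+/(1-\delta)$ is entrywise at most $|z_S^*|$. The result follows from $D\le W(z^*)$ and Lemma 6.4.

(b) Lemma 6.5 with $z=z_S^*$, combined with Lemma 6.4, gives
$$D^2\le v(N+\theta_kB)+\delta\lambda\,\mathbb E\|\hat\beta_{-S}\|_1 .$$
As in Lemma 15.1 of van de Geer (2017), subtract the equations (3) and multiply by $\hat\beta-\beta^*$. Dropping two non-negative terms leaves
$$\lambda\big(\|\hat\beta\|_1-\hat\beta^Tz^*\big)\le\epsilon^TX(\hat\beta-\beta^*).$$
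Therefore $(1-\delta)\lambda\,\mathbb E\|\hat\beta_{-S}\|_1\le\sigma^2\,\mathrm{df}$. By Lemma 6.6 and $v\le D$,
$$D\le N+\theta_kB+\frac{\delta}{1-\delta}(2\sigma+4\ell D)\le N+5\gamma(B+D).$$
In the last step we used $\sigma\delta\le\theta_kB\le\gamma B$ and $\delta\le\delta\ell\le\gamma\le1/10$. It follows that
$$D-N\le10\gamma(B+N)\le15\gamma A .$$
Finally, by (8) and $v\ge N$,
$$(R-A)^2\le D^2-N^2\le15\gamma(2+15\gamma)A^2\le64\gamma A^2 .\qquad\square$$

### 6.4 Proofs for Section 4

The inequality in (5) follows from
$$r=\sqrt{2/\pi}\int_0^\infty x^2e^{-(\tau+x)^2/2}\,dx\le e^{-\tau^2/2}\int_0^\infty x^2e^{-\tau x}\,dx .$$

**Proof of Theorem 4.1.** The set $K(z^*)$ is the intersection of the slabs $K_j:=\{u:|\lambda z_j^*+X_j^Tu|\le\lambda\}$. By Lemmas 6.5 and 6.2, $D^2\le\sum_j\mathcal V(K_j)$. A zero column contributes nothing, and rescaling a non-zero $X_j$ to length one can only shrink $K_j$. So it suffices to bound $\mathcal V(K_j)$ for a unit vector $X_j$. Lemma 6.1 then gives $\mathcal V(K_j)=\sigma^2\psi(\tau z_j^*)$, where
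$$\psi(w):=\sup_{y\in\mathbb R}\{g(y)-(y-w)^2\},\qquad g(y):=\mathbb E(|y+Z|-\tau)_+^2 .$$
The function $\psi$ is even. For $|w|\le\tau$ we have $g(y)\le\mathbb E(y+Z-w)^2$, so $\psi(w)\le1$.

The function $q(y):=g''(y)/2=\mathbb P(|y+Z|>\tau)$ is less than one and increases on $[0,\infty)$. The quantity $y-g'(y)/2$ is the mean of $y+Z$ clipped to $[-\tau,\tau]$. As a function of $y$ it is an odd increasing diffeomorphism from $\mathbb R$ onto $(-\tau,\tau)$. Its inverse $y(w)$ attains the supremum defining $\psi(w)$. Hence $\psi(0)=r$, and for $|w|<\tau$
$$\psi'(w)=2(y(w)-w),\qquad\psi''(w)=\frac{2q(y(w))}{1-q(y(w))}.$$
So $\psi'$ is convex on $[0,\tau)$ and vanishes at zero. Consequently $\psi'(w)/w$ is non-decreasing on $(0,\tau)$, that is, $x\mapsto\psi(\sqrt x)$ is convex on $[0,\tau^2)$. Together with $\psi\le1$ this gives
$$\psi(w)\le r+(1-r)w^2/\tau^2,\qquad|w|\le\tau .$$
Summing over $j$, we get $D^2\le\sigma^2pr+(1-r)\sigma^2\|z^*\|_2^2$, and $\sigma\|z^*\|_2\le\theta_pB$ by (2). For $\beta^0=0$ we have $B=0$ and $D=N$. $\square$

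**Proof of Corollary 4.1.** Under the conditions of (1), $\tau>\lambda_0/(\sigma\eta)>1/\eta$. By (5), $pr\le\alpha\tau^{-3}\le\eta$. Let $M:=\theta_pB/(1-\eta)$ be the first term in (1).

If $M\ge\sigma$, Theorem 4.1 gives $D^2\le((1-\eta)^2+\eta)M^2\le M^2$, and we apply Corollary 2.1.

If $M<\sigma$, then $\|z^*\|_\infty<1-\eta$. So $\beta^*=0$ and $X^TY=\lambda z^*+X^T\epsilon$. By the union bound, $\|X^T\epsilon\|_\infty\le\lambda_0$ with probability at least $1-\alpha$. On this event $\|X^TY\|_\infty<\lambda$, so that $X\hat\beta=0=X\beta^*$. $\square$

### 6.5 Proofs for Section 5

**Proof of Lemma 5.1.** Let $S:=\{1,\dots,k\}$. The matrix $X_S^TX_S$ is positive definite, and its largest eigenvalue $\Lambda$ belongs to the constant vector. By (3), $\beta_j^*=t-\lambda/\Lambda$ on $S$ and $\beta_j^*=0$ elsewhere. Hence $B^2=\lambda^2k/\Lambda$, so $\theta^2B^2=\sigma^2k$.

For $j>k$, $\hat\beta_j$ is $X_j^T\epsilon$ soft-thresholded at $\lambda$. It has mean zero and variance $\sigma^2r$. On $S$, for fixed $\epsilon$ and $t$ large, the vector $\beta_S^*+(X_S^TX_S)^{-1}X_S^T\epsilon$ has positive entries and solves the KKT conditions.

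So $X(\hat\beta-\beta^*)$ converges pointwise to a centered vector with second moment $\sigma^2(k+(p-k)r)$. Its norm is at most $\|\epsilon\|_2$, and both limits follow by dominated convergence. $\square$

**Proof of Lemma 5.2.** Here $\beta^*=0$, $B=\lambda$, $N\le\sigma$ and $\hat\beta=\epsilon_+-(-\epsilon-2\lambda)_+$. Thus $\mathbb E\hat\beta=\sigma(1/\sqrt{2\pi}+\mathcal O(\theta))$ and $\mathbb E\hat\beta^2\le\sigma^2$. It follows that
$$R^2=\lambda^2\big(1-2\theta/\sqrt{2\pi}+\mathcal O(\theta^2)\big),\qquad B^2+N^2=\lambda^2\big(1+\mathcal O(\theta^2)\big).\qquad\square$$

## References

J. Backhoff, G. Loeper and J. Obłój. Geometric martingale Benamou–Brenier transport and geometric Bass martingales. arXiv:2406.04016, 2024.

J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann and S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Annals of Probability* 48, 2020.

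M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory* 58, 2012.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer, 2017.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CM] *Convex-order minorants and Gaussian correlation inequalities*. arXiv:2612.29273, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

G. Lecué and Z. Shang. Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622, 2026.

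R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics* 40, 2012.

S. van de Geer. Some exercises with the Lasso and its compatibility constant. arXiv:1701.03326, 2017.

S. van de Geer. On tight bounds for the Lasso. *Journal of Machine Learning Research* 19, 2018.
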